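# LOSS OF LINEAR CONVERGENCE BETWEEN THE CONJUGATE GRADIENT AND BFGS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Buckley's changing metric algorithm takes Polak–Ribière steps and gives their preconditioner a BFGS update at selected iterations. On a quadratic the selection does not affect the iterates. We show that it matters for strongly convex functions with a Lipschitz gradient, line searches being exact. Convergence is linear if the updates are at most two steps apart. With an update at every third step the error may decay only like a power of the iteration number; our example has three variables and is smooth except at its minimizer. Conversely, a power rate holds whenever the gaps between updates are bounded. A truncation of the conjugate gradient parameter, inactive on quadratics, makes convergence linear in the number of updates, however they are spaced.

*Key words:* Minimization, Variable metric, Conjugate gradient, BFGS update, Rate of convergence.

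## Introduction

Buckley [1] defined a family of algorithms in which conjugate gradient (CG) steps are taken in a metric that receives a BFGS update at prescribed steps $Q_1<Q_2<\cdots$. With no updates one has the Polak–Ribière algorithm, and with $Q_i=i$ the BFGS algorithm. He proved that all members of the family generate the same points on a quadratic. Related limited storage methods are developed in [2, 3].

With exact line searches, both extreme members converge linearly on every strongly convex function with a Lipschitz gradient. These results go back to Polak and Ribière [9] and Powell [10]; explicit rates are given by Das Gupta et al. [5] and by Jin, Jiang and Mokhtari [7]. We ask whether the members in between do so too. The BFGS theory relies on each update being made along a quasi-Newton direction, which is no longer the case. Analyses of variable preconditioning, such as [8], assume uniformly bounded condition numbers, which we are not given.

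It turns out that linear convergence holds for $Q_i=2i$ (Theorem 2) and fails for $Q_i=3i$ (Theorem 3). What survives for all schedules with bounded gaps is a bound of the form $k^{-c}$ (Theorem 1), and Theorem 3 shows that this form cannot be improved. We do not determine the best exponent, nor whether the unmodified algorithm converges for every schedule with unbounded gaps.

## Background

Let $f$ be $\mu$-strongly convex on $\mathbb R^n$ with an $L$-Lipschitz gradient and minimizer $x^*$. We write

$$\kappa=L/\mu,\quad F_k=f(x_k)-f(x^*),\quad g_k=\nabla f(x_k),$$
$$\delta_k=x_k-x_{k-1},\quad \gamma_k=g_k-g_{k-1},\quad m_k=\delta_k^{\mathrm T}\gamma_k .$$

The data of the algorithm are a point $x_0$, a positive definite matrix $H_0$ and an infinite schedule $0=Q_0<Q_1<\cdots$. The steps from $x_{Q_i}$ to $x_{Q_{i+1}}$ form *cycle* $i$. Their directions are $d_{k+1}=-H_ig_k$ for $k=Q_i$ and, for $Q_i<k<Q_{i+1}$,

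$$d_{k+1}=-H_ig_k+\beta_kd_k, \tag{1a}$$

$$\beta_k=\frac{g_k^{\mathrm T}H_i\gamma_k}{g_{k-1}^{\mathrm T}H_ig_{k-1}}. \tag{1b}$$

All line searches are exact, so $g_k^{\mathrm T}d_k=0$ and every direction is downhill. At the end of the cycle $B_i=H_i^{-1}$ is updated with the last step, $\delta=\delta_{Q_{i+1}}$ and $\gamma=\gamma_{Q_{i+1}}$:

$$B_{i+1}=B_i-\frac{B_i\delta\delta^{\mathrm T}B_i}{\delta^{\mathrm T}B_i\delta}+\frac{\gamma\gamma^{\mathrm T}}{\delta^{\mathrm T}\gamma}. \tag{2}$$

We suppose that $x^*$ is never reached. Convergence is called linear if $F_k$ is bounded by a decreasing geometric sequence.

Replacing $f$ by $f/L$ and $H_0$ by $LH_0$ changes no iterate, so for the upper bounds we normalize to $L=1$. The standard inequalities for such functions give

$$\|\gamma_k\|^2\le m_k,\quad \|\delta_k\|^2\le\kappa m_k,\quad \|g_k\|^2\ge 2F_k/\kappa,\quad \|x_k-x^*\|^2\le2\kappa F_k. \tag{3}$$

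Because $g_k^{\mathrm T}\delta_k=0$, they also give

$$\|\gamma_k\|^2\le 2(F_{k-1}-F_k),\quad \|\delta_k\|^2\le2\kappa(F_{k-1}-F_k),\quad m_k\le2\sqrt\kappa\,(F_{k-1}-F_k). \tag{4}$$

We use the function $\psi(B)=\operatorname{tr}B-\log\det B-n\ge0$ of Byrd and Nocedal [4], and put $\Psi=\psi(B_0)$. For the update (2) let

$$q_i=\frac{\delta^{\mathrm T}B_i\delta}{\delta^{\mathrm T}\gamma},\qquad r_i=\frac{\|B_i\delta\|^2}{\delta^{\mathrm T}B_i\delta},\qquad u_i=\frac{F_{Q_i}}{F_{Q_{i+1}}}-1 .$$

Since $\det B_{i+1}=\det B_i/q_i$, we have

$$\psi(B_{i+1})-\psi(B_i)=\frac{\|\gamma\|^2}{\delta^{\mathrm T}\gamma}-r_i+\log q_i,\qquad \frac{q_i}{r_i}\le\frac{\|\delta\|^2}{\delta^{\mathrm T}\gamma}, \tag{5}$$

the inequality being that of Cauchy and Schwarz. By (2), (3) and (5),

$$\sum_{j<i}(1-r_j+\log q_j)\ge-\Psi,\qquad \|B_i\|\le\|B_0\|+i. \tag{6}$$

Finally we need two identities within a cycle. Write $a=Q_i$, $t=Q_{i+1}$, $H=H_i$, $B=B_i$ and $\rho_j=g_j^{\mathrm T}Hg_j$. Define $\tau_j$ by $\beta_j=\tau_j\rho_j/\rho_{j-1}$, so that $\tau_j=1$ is the Fletcher–Reeves choice. For $a<l\le t$ put

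$$e_l=d_l/\rho_{l-1}=\delta_l/m_l,\qquad D_l=e_l^{\mathrm T}Be_l.$$

Then (1a) reads $e_{l+1}=-Hg_l/\rho_l+\tau_le_l$, and $g_l^{\mathrm T}e_l=0$ gives $D_{l+1}=1/\rho_l+\tau_l^2D_l$. With $\pi_{jl}=\tau_{j+1}\cdots\tau_{l-1}$ it follows that

$$Be_l=-\sum_{j=a}^{l-1}\frac{\pi_{jl}}{\rho_j}\,g_j,\qquad D_l=\sum_{j=a}^{l-1}\frac{\pi_{jl}^2}{\rho_j}. \tag{7}$$

None of these facts uses the particular formula (1b).

## Convergence of the combined algorithm

The coefficients in (7) may be large and of either sign. However, the same coefficients occur in both identities, and this allows us to eliminate them.

**Theorem 1.** *Let the $\beta_k$ in (1a) be arbitrary real numbers. Let $p_j\ge Q_{j+1}-Q_j$ and $b_j\ge\max(1,\|B_j\|)$ be nondecreasing sequences, and put $\alpha_j=1/(3\kappa^2p_j^2b_j)$. Then*

$$F_{Q_i}\le F_0\exp(\alpha_0\Psi)\prod_{j<i}(1+\alpha_j)^{-1}. \tag{8}$$

*In particular $x_k\to x^*$ if $\sum_{j\ge1}1/(jp_j^2)=\infty$. If all gaps are at most $p$, then with $b=\max(1,\|B_0\|)$,*

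$$F_{Q_i}\le F_0\left(\frac{\exp(\Psi/b)}{1+i/b}\right)^{1/(3\kappa^2p^2)}. \tag{9}$$

**Proof.** By (7) and the Cauchy–Schwarz inequality,

$$D_t=-\sum_{j=a}^{t-1}\frac{\pi_{jt}}{\rho_j}\,g_j^{\mathrm T}e_t\le D_t^{1/2}\Big(\sum_{j=a}^{t-1}\frac{(g_j^{\mathrm T}e_t)^2}{\rho_j}\Big)^{1/2}.$$

Now $q_i=m_tD_t$ and $g_j^{\mathrm T}\delta_t=(g_j-g_t)^{\mathrm T}\delta_t$. Hence

$$q_i\le\sum_{j=a}^{t-1}\frac{(g_j^{\mathrm T}\delta_t)^2}{m_t\rho_j}\le\kappa\sum_{j=a}^{t-1}\frac{\|g_j-g_t\|^2}{\rho_j}.$$

From (4) we have $\|g_j-g_t\|^2\le2p_i(F_a-F_t)$, and from (3) we have $\rho_j\ge2F_t/(\kappa b_i)$. Thus $q_i\le\kappa^2p_i^2b_iu_i$, which implies $1+\log q_i\le\log(u_i/\alpha_i)$. By (6), every partial sum of the series $\sum\log(u_j/\alpha_j)$ is therefore at least $-\Psi$.

As $\log(1+u)$ is a convex function of $\log u$,

$$\log(1+u_j)\ge\log(1+\alpha_j)+\frac{\alpha_j}{1+\alpha_j}\log\frac{u_j}{\alpha_j}.$$

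The weights $\alpha_j/(1+\alpha_j)$ are nonincreasing, so summation by parts shows that the last terms add up to at least $-\alpha_0\Psi$. Since $F_0/F_{Q_i}=\prod_{j<i}(1+u_j)$, this proves (8).

By (6) we may take $b_j=b+j$, which gives the convergence criterion. For (9), use $1+c/(b+j)\ge(1+1/(b+j))^c$ with $c=1/(3\kappa^2p^2)$, and telescope. ∎

Additional regularity at the minimizer improves the eventual rate.

**Corollary.** *If the gaps are bounded, $f$ is twice continuously differentiable and $\|\nabla^2f(x)-\nabla^2f(x^*)\|=O(\|x-x^*\|)$, then convergence is linear.*

**Proof.** Apply (5) in variables for which $\nabla^2f(x^*)=I$. There both $\|\gamma\|^2/\delta^{\mathrm T}\gamma$ and $\|\delta\|^2/\delta^{\mathrm T}\gamma$ are $1+O(F_{Q_i}^{1/2})$. Since $r_i\ge1+\log r_i$, the update increases $\psi$ by at most $O(F_{Q_i}^{1/2})$. Also $\|B\|\le2\psi(B)+2$. Thus, in either set of variables,

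$$\|B_i\|=O\Big(1+\sum_{j<i}F_{Q_j}^{1/2}\Big).$$

By (9) we may now take $b_i=O((1+i)^{1-c/2})$, with $c$ as above. Then (8) shows that $\sum F_{Q_j}^{1/2}<\infty$. So $b_i$ may be taken constant, and we apply (8) once more. ∎

Theorem 3 will show that the extra hypothesis cannot be dropped, and that the constants in the Corollary cannot be bounded in terms of $\kappa$ and the initial data.

## The case $Q_{i+1}-Q_i\le2$

The first line search of a cycle gives $g_{a+1}^{\mathrm T}Hg_a=0$, so (1b) yields $\tau_{a+1}=1$. If the gaps are at most two, no other $\tau_k$ occurs. For any other schedule we can enforce $0\le\tau_k\le1$ by replacing $\beta_k$ with

$$\max\{0,\ \min\{\beta_k,\ \rho_k/\rho_{k-1}\}\}. \tag{10}$$

For a fixed metric this kind of truncation is due to Touati-Ahmed, Hu and Storey [6, 12]. By the theorem of [1] it has no effect on a quadratic.

**Theorem 2.** *Suppose that $0\le\tau_k\le1$ whenever (1a) is used. This holds for the original algorithm if all gaps are at most two, and for every schedule if (10) is applied. Then for $i\ge1$,*

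$$F_{Q_i}\le F_0\left(1+\frac{\exp(-\Psi/i)}{16\kappa^{3/2}}\right)^{-i}. \tag{11}$$

**Proof.** We claim that

$$q_i/r_i\le16\kappa^{3/2}u_i. \tag{12}$$

By (3) and (5) the left side is at most $\kappa$, so we may assume $u_i\le1/(4\sqrt\kappa)$. Then (4) gives $\sum_{l=a+1}^t m_l\le F_t/2$.

For $a\le j<t$ put $c_j=\pi_{jt}/\rho_j\ge0$, and let $\sigma=\sum c_j$ and $\bar g=\sum c_jg_j/\sigma$. From (7),

$$Be_t=-\sigma\bar g,\qquad \sum_{j<l}c_jg_j=-\pi_{l-1,t}Be_l,\qquad \pi_{l-1,t}D_l\le\sum_{j<l}c_j\le\sigma .$$

Consequently

$$\sum_jc_jg_j^{\mathrm T}(x_{t-1}-x_j)=\sum_{l=a+1}^{t-1}\delta_l^{\mathrm T}\sum_{j<l}c_jg_j=-\sum_{l=a+1}^{t-1}m_l\pi_{l-1,t}D_l\ge-\tfrac12\sigma F_t .$$

Convexity gives $g_j^{\mathrm T}(x_j-x^*)\ge F_j\ge F_{t-1}$. Adding, we find $\bar g^{\mathrm T}(x_{t-1}-x^*)\ge F_{t-1}/2$, and so $\|\bar g\|^2\ge F_t/(8\kappa)$ by (3). Since $D_t\le\sigma$,

$$\frac{q_i}{r_i}=\frac{m_tD_t^2}{\sigma^2\|\bar g\|^2}\le\frac{8\kappa m_t}{F_t},$$

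and (4) gives (12).

Now (6), (12) and $1-r\le-\log r$ imply $\sum_{j<i}\log(16\kappa^{3/2}u_j)\ge-\Psi$. Jensen's inequality for $\log(1+u)$, as a function of $\log u$, yields (11). ∎

Up to the constant, (11) is the bound obtained in [7] for $Q_i=i$ from strong convexity and a Lipschitz gradient. Here it does not depend on the schedule.

## The case $Q_i=3i$

We return to the unmodified algorithm (1), (2), and no longer normalize $L$.

**Theorem 3.** *There are a strongly convex function $f$ on $\mathbb R^3$ with a Lipschitz gradient, of class $C^\infty$ except at its minimizer, a point $x_0$ and constants $c,C>0$ such that the algorithm with $H_0=I$ and $Q_i=3i$ gives*

$$F_k\ge c\,k^{-C}\qquad(k\ge1). \tag{13}$$

*Moreover, for every $K$ there is a $C^\infty$ function on which the iterates $x_0,\dots,x_K$ are the same and (13) holds for $k\le K$, with $\mu$, $L$, $c$ and $C$ independent of $K$.*

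As in Powell's nonconvex examples [11], we prescribe the iterates and then fit a function to them, and a negative $\beta_k$ plays an essential part. Here it makes the coefficients in the first identity of (7) nearly sum to zero on the third step of each cycle. The update then removes almost nothing from $B$ in the direction of the gradient, while its last term adds a little. So $B_i$ grows linearly, which is as fast as (6) permits.

We begin with a periodic model. Vectors are columns, although we list their components in rows. Put

$$h=7+2\sqrt{10},\quad \omega=\sqrt{2h-4},\quad \nu=\frac{2-\sqrt{10}}3,\quad G=\frac1{\sqrt{10}}\begin{pmatrix}1&0\\ \nu&1\end{pmatrix}\begin{pmatrix}-1&3\\-3&-1\end{pmatrix},$$

and $T=G^{-\mathrm T}$. The matrix $G$ has determinant $1$ and trace $-1$, and

$$I+G+G^2=0,\qquad G^3=I,\qquad GG^{\mathrm T}=I+(1,\nu)(1,\nu)^{\mathrm T}-(1,0)(1,0)^{\mathrm T}. \tag{14}$$

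Define vectors in $\mathbb R^2$ by

$$U_0=(3,1),\quad U_1=(-h,h+4),\quad U_2=(-h,2),\quad U_{k+3}=GU_k,$$

$$Y_0=\tfrac13(G^{\mathrm T}-I)(h-13,-7),\quad Y_1=Y_0-(9,3),\quad Y_2=Y_1-(4,4),\quad Y_{k+3}=TY_k .$$

Both sequences have period nine. From $h\nu=-2-\sqrt{10}$ and (14),

$$U_3=(0,-\sqrt{10})=U_2+h(1,\nu),\qquad Y_3=Y_2+(h,0).$$

**Lemma 1.** *There is a strongly convex $C^\infty$ function $\Phi$ on $\mathbb R^2$, equal to $\|Y\|^2$ outside a compact set, such that $\nabla\Phi(Y_k)=U_k$ for all $k$, and $2\Phi(Y_k)-U_k^{\mathrm T}Y_k$ has the same value for all $k\not\equiv1\pmod 3$.*

**Proof.** Let $\phi_k=40$ if $k\equiv1\pmod3$, and $\phi_k=\frac12U_k^{\mathrm T}Y_k$ otherwise. Put $\ell_k(Y)=\phi_k+U_k^{\mathrm T}(Y-Y_k)$. We have

$$Y_0\approx(1.7853,\,4.0314),\quad U_4\approx(20.6491,\,-0.8377),\quad U_5\approx(6.1110,\,9.6408),$$

and $U_{k+6}=-U_k-U_{k+3}$. To the nearest integer, the values of the $\ell_k$ are as follows.

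| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\ell_k(Y_0)$ | **5** | −28 | −87 | −17 | −41 | −22 | −1 | −154 | −106 |
| $\ell_k(Y_1)$ | −25 | **40** | 26 | −8 | −224 | −106 | 19 | −38 | −136 |
| $\ell_k(Y_2)$ | −41 | 24 | **72** | 5 | −303 | −169 | 23 | 57 | −118 |

Since $\ell_{k+3}(TY)=\ell_k(Y)$, at each $Y_j$ the function $\ell_j$ exceeds the other eight by at least $5$. In particular the nine points are distinct.

Consider the nine functions $\ell_k+c\|Y-Y_k\|^2+C$ together with $\|Y\|^2$, where $c>0$ is small and $C$ is large. Apply to them the convolution of $\max(t_1,\dots,t_{10})$ with an even mollifier supported in $[-1,1]^{10}$. This smoothed maximum is convex and has nonnegative partial derivatives with sum one. It equals $t_j$ wherever $t_j$ exceeds the other arguments by more than $2$. The composition $\Phi$ thus has Hessian at least $2cI$, equals the $k$th function near $Y_k$, and equals $\|Y\|^2$ far away. ∎

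In the metric $I$, the gradients $(U_0,\omega)$, $(U_1,\omega)$, $(U_2,\omega)$ produce CG directions along $-(3,1,\omega)$, $-(2,2,\omega)$ and $(1,0,0)$. We must show that this cycle can be perturbed.

Its *data* are a positive definite matrix $H$, vectors $e$ and $v$, a number $\omega_1$ and two affine maps $\Gamma_0,\Gamma_3:\mathbb R\to\mathbb R^3$. The model data are

$$H=I,\quad e=(1,0,0),\quad v=(1,\nu,0),\quad\omega_1=\omega,\quad\Gamma_0(s)=(sU_0,\omega),\quad\Gamma_3(s')=(s'U_3,\omega).$$

**Lemma 2.** *Let the data be within $\alpha$ of the model data, with $\alpha$ and $|s'-1|$ sufficiently small. Then there are numbers $s,\lambda$ and vectors $\Gamma_1,P$, depending continuously on $s'$, with the following properties, where $\Gamma_0=\Gamma_0(s)$ and $\Gamma_2=\Gamma_3(s')-\lambda v$.*

(a) *The third component of $\Gamma_1$ is $\omega_1$.*

(b) *In the metric $H$, the gradients $\Gamma_0,\Gamma_1,\Gamma_2$ produce directions which are positive multiples of $-H\Gamma_0$, $-HP$ and $e$. The first is orthogonal to $\Gamma_1$ and the second to $\Gamma_2$.*

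(c) *$|s-1|\le\frac23|s'-1|+O(\alpha)$, and $\lambda$, $\Gamma_1$, $P$ are within $O(\alpha+|s'-1|)$ of $h$, $(U_1,\omega)$, $(2,2,\omega)$.*

**Proof.** Impose (a), and let $P$ minimize $P^{\mathrm T}HP$ on the line through $\Gamma_0$ and $\Gamma_1$. We solve

$$\Gamma_1^{\mathrm T}H\Gamma_0=0,\quad\Gamma_2^{\mathrm T}HP=0,\quad(\Gamma_2-\Gamma_1)^{\mathrm T}e=0,\quad\det(P,\Gamma_2,H^{-1}e)=0 \tag{15}$$

for $s$, $\lambda$ and the first two components of $\Gamma_1$. For the model data and $s'=1$, a solution is given by $s=1$ and the values in (c).

We linearize at this solution, keeping the model data. The last two equations say that

$$\Gamma_1=(-\lambda,a,\omega),\qquad\Gamma_2=(-\lambda,y,\omega),\qquad P=(c,y,\omega)$$

for some $a$ and $c$, where $y=-\sqrt{10}\,s'-\nu\lambda$. The first two equations and the definition of $P$ give

$$s(a-3\lambda)=y^2-c\lambda=-\omega^2,\qquad s(3c+y)=ya-c\lambda=c^2+y^2 .$$

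At $s=1$, $\lambda=h$, $a=h+4$, $c=y=2$ the differentials satisfy

$$da=3\,d\lambda+(2h-4)\,ds,\qquad 2\,d\lambda=4\,dy-h\,dc,$$
$$dc=8\,ds-3\,dy,\qquad h\,dy+2\,da=(h+4)\,dc+2\,d\lambda .$$

Substituting the first three relations in the fourth gives $(10h+20)\,dy=(20h+40)\,ds$. Hence

$$dc=dy=2\,ds,\quad d\lambda=(4-h)\,ds,\quad da=(8-h)\,ds,\quad ds'=-\tfrac13(2\sqrt{10}-1)\,ds .$$

Thus $ds'=0$ forces all differentials to vanish, so the Jacobian is nonsingular. Moreover $|ds/ds'|<0.57$. The implicit function theorem gives a solution of (15) satisfying (c).

It remains to check (b). The first equation of (15) makes the first CG parameter $\beta=\Gamma_1^{\mathrm T}H\Gamma_1/\Gamma_0^{\mathrm T}H\Gamma_0$, and the second direction is $-H(\Gamma_1+\beta\Gamma_0)=-(1+\beta)HP$. By (1), the third direction lies in the plane spanned by $HP$ and $H\Gamma_2$ and is orthogonal to $\Gamma_2-\Gamma_1$. By (15) the same is true of $e$. Since $(\Gamma_2-\Gamma_1)^{\mathrm T}HP\ne0$, the two vectors are parallel, and both have a negative scalar product with $\Gamma_2$. ∎

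**Proof of Theorem 3.** Write $x=(y,z)$ with $y\in\mathbb R^2$, and denote the last component of a gradient $g$ by $g^z$. Let $\eta>0$ be sufficiently small. Constants implied by $O(\cdot)$ are independent of $\eta$ and of all indices.

*Step 1: the scales.* We construct a function $N(z)$ for $z>0$, and with it

$$\varepsilon(z)=\frac z{\omega\sqrt{N(z)}},\qquad\theta(z)=\int_1^z\frac{dz'}{\varepsilon(z')} .$$

Start with $z_0=1$ and $N(z)=N_0=\eta^{-2}$ for $z\ge1$. When $N$ is known on $[z_i,\infty)$, put

$$\zeta_i=\eta\cos\theta(z_{3\lfloor i/3\rfloor}),\qquad N_{i+1}=N_i+\zeta_i^2,\qquad z_{i+1}=z_i(1-5/N_i). \tag{16}$$

On $[z_{i+1},z_i]$ let $N(z)=N_i+\zeta_i^2S\big((z_i-z)/(z_i-z_{i+1})\big)$. Here $S$ is a fixed smooth nondecreasing function, equal to $0$ near $0$ and to $1$ near $1$. Since $N_i\le N_0+i$, we have $z_i\to0$, so $N$ is defined and smooth for all $z>0$.

Write $\iota_i=N_i^{-1/2}\le\eta$ and $\varepsilon_i=\varepsilon(z_i)$. Then $z_i-z_{i+1}=5\omega\varepsilon_i\iota_i$. On $[z_{i+1},z_i]$ we have $N'=O(\eta^2N/z)$ and $N''=O(\eta^2N^2/z^2)$, whence

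$$\varepsilon=\varepsilon_i(1+O(\iota_i^2)),\qquad\varepsilon'=O(\iota_i),\qquad\varepsilon\varepsilon''=O(\eta^2). \tag{17}$$

Consider the block of $M=\lceil1/\iota_i\rceil$ indices $j$ starting at $i$. Along it $\theta(z_j)$ decreases in steps of size $5\omega\iota_i(1+O(\eta))$, and by more than $2\pi$ in all. So $|\zeta_j|\ge\eta/2$ for a fixed positive fraction of the block, and $N_{i+M}-N_i$ is at least a fixed multiple of $\eta^2M$. Divide the indices into successive blocks of this kind. As $M\le1+\sqrt{N_0+i}$, we conclude that $N_i$ is at least a positive multiple of $i$. By (16) there are $c,C>0$, depending on $\eta$, with

$$z_i\ge c\,i^{-C}\qquad(i\ge1). \tag{18}$$

*Step 2: an approximate function.* Let $R(Y)=\Phi(Y)-\|Y\|^2$. Let $\chi$ be smooth with compact support, equal to $-h$ near $Y_2,Y_5,Y_8$ and to $0$ near the other six points. Put

$$f_0(y,z)=\|y\|^2+\tfrac12z^2+\varepsilon^2R(y/\varepsilon)+\eta\,\varepsilon^2\chi(y/\varepsilon)\sin\theta,$$

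omitting the last two terms when $z\le0$. These terms vanish unless $\|y\|=O(\varepsilon(z))$. So $f_0$ is $C^\infty$ away from the origin and $C^1$ everywhere, with $\nabla f_0(0)=0$.

From (17), $\varepsilon\theta'=1$ and $\varepsilon^2\theta''=-\varepsilon'$ we obtain, for $z>0$,

$$\nabla^2f_0=\operatorname{diag}\big(\nabla^2\Phi(y/\varepsilon),\,1\big)+O(\eta).$$

Away from the origin, therefore, the Hessian lies between two positive multiples of $I$ that are independent of $\eta$.

Define heights $\hat z_{3i}=z_i$, $\hat z_{3i+1}=z_i(1-3/N_i)$ and $\hat z_{3i+2}=z_{i+1}$. Let

$$\hat x_k=(\varepsilon(\hat z_k)Y_k,\ \hat z_k),\qquad\hat g_k=\nabla f_0(\hat x_k).$$

With all functions evaluated at $\hat z_k$, the $y$-part of $\hat g_k$ is $\varepsilon U_k$, and

$$\hat g_k^z=\hat z_k+\varepsilon\varepsilon'\big(2\Phi(Y_k)-U_k^{\mathrm T}Y_k\big)+\eta\chi(Y_k)(\varepsilon\cos\theta+2\varepsilon\varepsilon'\sin\theta).$$

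The points $\hat x_{3i+2}$ and $\hat x_{3i+3}$ have the same height, and $\theta$ changes by $O(\iota_i)$ over three cycles. Hence Lemma 1 gives

$$\hat g^z_{3i+3}-\hat g^z_{3i+2}=h\varepsilon_i\zeta_i+O(\eta\varepsilon_i\iota_i). \tag{19}$$

We shall construct points $x_k$ and vectors $g_k$ that obey the algorithm exactly and satisfy

$$\|x_k-\hat x_k\|+\|g_k-\hat g_k\|=O(\eta\varepsilon_i\iota_i),\qquad i=\lfloor k/3\rfloor. \tag{20}$$

Let $A_i=\operatorname{diag}(T^i,\iota_i)$. In *frame* $i$ we represent a step $\delta$ by $A_i^{-1}\delta/\varepsilon_i$, a gradient $g$ by $A_i^{\mathrm T}g/\varepsilon_i$, and a matrix $B$ by $A_i^{\mathrm T}BA_i$. Formulae (1) and (2) and the condition $g^{\mathrm T}\delta=0$ are invariant under this change.

In frame $i$ the vectors $\hat g_{3i+j}$, $0\le j\le3$, are $(U_j,\omega)+O(\eta\iota_i)$. The three steps from $\hat x_{3i}$ to $\hat x_{3i+3}$ are, up to $O(\eta\iota_i)$,

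$$-3(3,1,\omega),\qquad-2(2,2,\omega),\qquad(h,0,0). \tag{21}$$

*Step 3: the matrices.* Let $B_0=\operatorname{diag}(1,1,N_0)$ and

$$B_{i+1}=B_i+v_iv_i^{\mathrm T}-w_iw_i^{\mathrm T},\qquad v_i=(G^i(1,\nu),\,\zeta_i),\quad w_i=(G^i(1,0),\,0).$$

By (14) and (16), the diagonal blocks of $B_i$ are $G^i(G^i)^{\mathrm T}$ and $N_i$. The off-diagonal block is $\sum_{j<i}\zeta_jG^j(1,\nu)$. This is $O(\eta)$, because $\zeta_j$ is constant on consecutive triples and $I+G+G^2=0$.

Thus in frame $i$ the matrix $B_i$ is $I+O(\eta\iota_i)$, and in particular it is positive definite. Let $H$ denote its inverse in that frame. There $v_i$ and $w_i$ are replaced by $\tilde v=A_i^{\mathrm T}v_i=(1,\nu,\iota_i\zeta_i)$ and $\tilde w=A_i^{\mathrm T}w_i=(1,0,0)$. For every $\xi$ the vectors

$$v=\tilde v\cosh\xi+\tilde w\sinh\xi,\qquad w=\tilde w\cosh\xi+\tilde v\sinh\xi$$

satisfy $vv^{\mathrm T}-ww^{\mathrm T}=\tilde v\tilde v^{\mathrm T}-\tilde w\tilde w^{\mathrm T}$. At $\xi=0$ the quantity $w^{\mathrm T}Hw$ is $1+O(\eta\iota_i)$ and has derivative $2+O(\eta\iota_i)$. We may therefore choose $\xi=O(\eta\iota_i)$ so that $w^{\mathrm T}Hw=1$.

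Put $e=Hw$. Substitution in (2) shows that, for any $\lambda>0$, the pair given in frame $i$ by

$$\delta=\lambda e/(v^{\mathrm T}e),\qquad\gamma=\lambda v \tag{22}$$

updates $B_i$ to $B_{i+1}$.

*Step 4: the gradients.* Let $\Lambda_{i+1}$ be the line of gradients $g$ that satisfy $g^z=\hat g^z_{3i+3}$ and are orthogonal to the step (22) of cycle $i$. Parametrize it by $s$ so that the second component in frame $i$ is $-\sqrt{10}\,s$. Up to errors $O(\eta\iota_i)$ in the coefficients, this line is $(sU_3,\omega)$ in frame $i$ and $(sU_0,\omega)$ in frame $i+1$. Let $\Lambda_0$ be the line $(\varepsilon_0sU_0,\hat g_0^z)$.

Apply Lemma 2 in frame $i$. We use $H,e,v$ from Step 3, the lines $\Lambda_i$ and $\Lambda_{i+1}$, and $\omega_1=\iota_i\hat g^z_{3i+1}/\varepsilon_i$. This gives a continuous map $s'\mapsto s$ with

$$|s-1|\le\tfrac23|s'-1|+C_1\eta\iota_i,$$

where $C_1$ is an absolute constant. Since $\iota_{i+1}\le\iota_i$, the map sends $J_{i+1}$ into $J_i$, where $J_i=\{s:|s-1|\le3C_1\eta\iota_i\}$. By compactness there is an infinite sequence $s_i\in J_i$ in which each $s_i$ is the image of $s_{i+1}$.

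Let $g_{3i}$ be the point of $\Lambda_i$ with parameter $s_i$. Let $g_{3i+1}$ and $g_{3i+2}$ be the vectors represented in frame $i$ by $\Gamma_1$ and $\Gamma_2$. Their $y$-parts satisfy (20) by Lemma 2(c). Also $g_k^z=\hat g_k^z$ unless $k\equiv2\pmod3$. In that remaining case, (19) and $\lambda=h+O(\eta\iota_i)$ give

$$g^z_{3i+2}=\hat g^z_{3i+3}-\lambda\varepsilon_i\zeta_i\cosh\xi=\hat g^z_{3i+2}+O(\eta\varepsilon_i\iota_i).$$

So (20) holds for the gradients.

*Step 5: the points.* Let $x_0=\hat x_0$, and take the steps of cycle $i$ to be, in frame $i$,

$$-l_iH\Gamma_0,\qquad-2HP,\qquad\lambda e/(v^{\mathrm T}e).$$

For $l_i=3$ these agree with (21) up to $O(\eta\iota_i)$. We adjust the $l_i$ to prevent the errors from accumulating.

Seen in frame $3j$, the vectors $H\Gamma_0$ of cycles $3j$, $3j+1$, $3j+2$ are $(U_0,\omega)$, $(TU_0,\omega)$, $(T^2U_0,\omega)$, up to $O(\eta\iota_{3j})$. These three vectors are independent, because $I+T+T^2=0$ and $T$ has no real eigenvector. Hence we can choose the three numbers $l_i=3+O(\eta\iota_i)$ so that $x_{9j}=\hat x_{9j}$ leads to $x_{9j+9}=\hat x_{9j+9}$. This establishes (20) in full.

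*Step 6: the exact function.* The numbers $\varepsilon_i\iota_i=z_i/(\omega N_i)$ decrease. Consecutive distinct heights in cycle $i$ differ by at least $2\omega\varepsilon_i\iota_i$, and the two points of equal height are at least a constant times $\varepsilon_i$ apart. By (20) there is thus an absolute constant $c_1>0$ such that the balls with centres $x_k$ and radii $\varrho_k=c_1\varepsilon_i\iota_i$, $i=\lfloor k/3\rfloor$, are disjoint. They lie in $z>0$ and accumulate only at the origin.

Take a smooth function $\varphi$, supported in the unit ball and equal to $1$ near $0$, and put

$$f(x)=f_0(x)+\sum_k\big(g_k-\nabla f_0(x_k)\big)^{\mathrm T}(x-x_k)\ \varphi\Big(\frac{x-x_k}{\varrho_k}\Big).$$

By (20), $\|g_k-\nabla f_0(x_k)\|=O(\eta\varrho_k)$. So the $k$th term has gradient $O(\eta\varrho_k)$ and Hessian $O(\eta)$. For small $\eta$, the function $f$ is therefore $C^1$, and away from the origin it is $C^\infty$ with Hessian between two positive multiples of $I$. Hence it is strongly convex with a Lipschitz gradient, and its minimizer is $0$.

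We have $\nabla f(x_k)=g_k$. By Lemma 2(b) and the definition of $\Lambda_{i+1}$, each $\delta_k$ is a positive multiple of the direction chosen by the algorithm and is orthogonal to $g_k$. It is therefore the exact line search step. By (22) the updates produce the matrices $B_i$. Thus the algorithm started from $x_0$ and $H_0=B_0^{-1}$ generates our sequence.

Since $F_k\ge\frac12\mu\|x_k\|^2$, the bounds (18) and (20) give (13). Rescaling $z$ by $\sqrt{N_0}$ makes $H_0=I$.

Finally, given $K$, choose a smooth cutoff $\varphi_K$ equal to $1$ near the origin, whose compact support contains none of $x_0,\dots,x_K$. Let $\tilde f$ be a mollification of $f$; it has the same Hessian bounds. The function $f+\varphi_K(\tilde f-f)$ is $C^\infty$ and gives the same iterates up to $x_K$. As the mollifier shrinks, $\tilde f\to f$ in $C^2$ on the support of $\nabla\varphi_K$, and $\tilde f(0)\to f(0)$. For a sufficiently narrow mollifier the Hessian therefore lies between $\frac12\mu I$ and $2LI$, and (13) holds for $k\le K$ with $c$ halved. ∎
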